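# On the critical damping for uniform-in-time accuracy of dissipative symplectic integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** França, Jordan and Vidal transfer convergence rates from a dissipative Hamiltonian system to its discretization by comparing the two trajectories. Their comparison needs a damping exponent $\eta(t)$ that grows at least linearly, and they propose $\eta(t)=\lambda_1\log t+\lambda_2t^\delta$ as a weaker alternative. We show that the critical value for this family is $\delta=8/11$. The setting is the worst case over convex potentials with bounded and Lipschitz Hessian, for a system started at rest within a bounded distance of a minimizer. For $0\le\delta<8/11$, which includes Nesterov's damping, every deterministic gradient-based method needs $\exp(cT^\chi)$ evaluations to approximate the position or the objective value at time $T$ within $T^{-13}$. Here $\chi>0$ is explicit, and dimension four suffices. For $8/11<\delta<1$, the presymplectic leapfrog with a small step $h$ has position error $O(h^2)$ and objective error $O(h^2t^{\delta-2})$ at all times and in every dimension. Both results come from determining how fast convexity allows the Hessian to rotate along a trajectory. The case $\delta=8/11$ is left open.

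## 1 Introduction

Momentum methods can be viewed as discretizations of damped mechanical systems [1, 2]. This suggests proving a convergence rate for the differential equation and then passing it to an algorithm through an estimate of the discretization error. França, Jordan and Vidal [3] developed this program for *presymplectic integrators*. Their Theorem 2.1 bounds the difference between the numerical and exact objective values, provided that $e^{L_\phi t-\eta(t)}$ stays bounded. Here $\dot\eta$ is the friction and $L_\phi$ is a Lipschitz constant of the integrator.

The condition comes from the classical global error bound, and on long time intervals it excludes every friction that tends to zero. Yet vanishing friction is what accelerates convergence on general convex functions. As a compromise, [3, Section 5.1] suggests

$$\eta(t)=\lambda_1\log t+\lambda_2t^\delta, \tag{1.1}$$

and [3, Section 8] asks for global error bounds that would relax the condition. We therefore consider the following question:

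> *How weak can the damping (1.1) be if an integrator is to follow the exact trajectory for all time?*

For convex potentials with bounded and Lipschitz Hessian, the worst-case answer changes at $\delta=8/11$. Between this value and $1$, the leapfrog of [3] keeps its full order forever. Below it, no deterministic gradient-based method of polynomial cost has any positive order uniformly in time, whether or not it preserves a geometric structure.

The closest lower bound we know is due to Attia and Koren [4]. They show that Nesterov's algorithm can amplify perturbations exponentially on a convex function with Lipschitz gradient. We borrow their idea of realizing an unstable linear system through the Hessians along a monotone trajectory. Their Hessian is discontinuous, however, and at a fixed physical time their growth exponent vanishes with the step size. Our instability belongs to the flow itself, respects a fixed Lipschitz bound on the Hessian, and survives polynomially stronger friction.

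On the positive side, rates for flows with vanishing friction are well understood [5, 6]. Long-time shadowing of optimization flows has been studied under strong convexity or hyperbolicity [7]. Modified energies give convergence rates for symplectic momentum methods near nondegenerate minima and on strongly convex functions [8, 9], while limits on their acceleration are proved in [10]. We are not aware of an earlier global error bound that holds for all time with vanishing friction on this class of convex functions.

Section 2 states the results, and Section 3 proves the lower bound. Section 4 contains energy estimates for the leapfrog. Section 5 controls the Hessian along its trajectories, and Section 6 deduces the upper bound. Section 7 lists what remains open.

## 2 Overview of the results and their implications

Consider the Hamiltonian $H=\frac12e^{-\eta(t)}|p|^2+e^{\eta(t)}f(q)$ for $t\ge1$. With $\gamma=\dot\eta$, the motion from rest obeys

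$$\ddot q+\gamma(t)\dot q+\nabla f(q)=0,\qquad q(1)=q_0,\quad \dot q(1)=0. \tag{2.1}$$

In (1.1) we take $\lambda_1\ge0$, $\lambda_2>0$ and $0\le\delta<1$, with $\lambda_1>0$ if $\delta=0$. Thus $\gamma$ is decreasing and $\gamma(t)\asymp t^{\delta-1}$. Nesterov's equation has $\delta=0$ and $\lambda_1=3$.

Fix $L,M,R>0$. Let $\mathcal F$ be the set of pairs $(f,q_0)$ in which $f$ is a convex $C^2$ function on a Euclidean space of any dimension, with a minimizer $q^\star$, and

$$\|\nabla^2f\|\le L,\qquad \|\nabla^2f(a)-\nabla^2f(b)\|\le M|a-b|,\qquad |q_0-q^\star|\le R.$$

Matrix norms are operator norms. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\eta,L,M,R$ unless we say otherwise.

A *method* is a deterministic rule that assigns to $(f,q_0)\in\mathcal F$ an approximation $\hat q$ of $q(T)$. It has *cost at most $n$* if, for each $(f,q_0)$, there is a set of at most $n$ points with the following property: the output is the same for every $(\tilde f,q_0)\in\mathcal F$ such that $\nabla\tilde f=\nabla f$ near those points.

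This covers Runge–Kutta, splitting and multistep methods of any order, with adaptive steps or higher derivatives. It covers implicit methods whose stage equations are uniquely solvable. It does not cover methods that use values of $f$.

**Theorem 2.1.** *Let $0\le\delta<8/11$ and*

$$\chi=\min\Big\{\frac{4+\delta}{8},\ \frac{8-11\delta}{3}\Big\}.$$

*There are $c,T_0>0$ such that, for every $T\ge T_0$ and every method of cost at most $\exp(cT^\chi)$, some $(f,q_0)\in\mathcal F$ with $f\in C^\infty(\mathbb R^4)$ satisfies*

$$|\hat q-q(T)|\ge T^{-13},\qquad |f(\hat q)-f(q(T))|\ge T^{-13}.$$

Let $t_k=1+kh$. Suppose that an integrator produces $q_k$ at cost at most $(t_k/h)^a$, for a fixed $a$. Applying the theorem at a grid time close to $(C\log(1/h))^{1/\chi}$ gives, for small $h$,

$$\sup_{(f,q_0)\in\mathcal F}\ \sup_k|f(q_k)-f(q(t_k))|\ \ge\ c_a\big(\log(1/h)\big)^{-13/\chi}. \tag{2.2}$$

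The same bound holds for the positions. For Nesterov's damping, this error already appears at a time of order $\log^2(1/h)$.

The converse holds for the presymplectic leapfrog of [3, Section 6.1], started from $p_0=0$:

$$\begin{aligned}
p_{k+1/2}&=p_k-\tfrac h2e^{\eta(t_k)}\nabla f(q_k),\\
q_{k+1}&=q_k+\tfrac h2\big(e^{-\eta(t_k)}+e^{-\eta(t_{k+1})}\big)p_{k+1/2},\\
p_{k+1}&=p_{k+1/2}-\tfrac h2e^{\eta(t_{k+1})}\nabla f(q_{k+1}).
\end{aligned} \tag{2.3}$$

**Theorem 2.2.** *Let $8/11<\delta<1$. There are $C,h_0>0$ such that, for all $(f,q_0)\in\mathcal F$, all $h\le h_0$ and all $k\ge0$, the iterates (2.3) satisfy*

$$|q_k-q(t_k)|\le Ch^2,\qquad |f(q_k)-f(q(t_k))|\le Ch^2\,t_k^{\delta-2}.$$

The worst-case rate of (2.1) is $t^{\delta-2}$, as noted after Lemma 4.1. The objective error is thus a fraction $O(h^2)$ of that rate at all times, although $e^{L_\phi t-\eta(t)}$ is unbounded.

The following heuristic explains the exponent. At times of order $T$, put $\Gamma=\gamma(T)$. The system moves with speed $1/T$ along a direction of curvature $\Gamma/T$. Suppose that the transverse Hessian wobbles with amplitude $b$ at a frequency of order $\Gamma$. Centrifugal force then pushes nearby trajectories away at the rate $b^2/\Gamma^3$. Convexity and the Lipschitz bound together allow only $b^3\lesssim1/(\Gamma T^3)$. The accumulated growth exponent is therefore

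$$\Gamma^{-11/3}/T\asymp T^{(8-11\delta)/3}.$$

## 3 Weak damping: the lower bound

Let $0\le\delta<8/11$ and $\Gamma=\gamma(T)$. We choose constants $c_0,m_0,C_1,c_1$ in this order, and then take $T$ large. Write $q=(x,y)\in\mathbb R\times\mathbb R^3$ and $q_0=(-R,0)$.

The coordinate $x$ serves as a clock. Put $\mu=c_0\Gamma/T$, and let $x_0$ solve $\ddot x+\gamma\dot x+\mu x=0$ from rest at $-R$. Then

$$\dot x_0(t)=-\mu\int_1^te^{\eta(s)-\eta(t)}x_0(s)\,ds.$$

The integral $\int_1^te^{\eta(s)-\eta(t)}ds$ is at most $1/\gamma(t)$. It is $\gtrsim1/\Gamma$ on $[T/4,2T]$, because $\gamma\asymp\Gamma$ on $[T/8,2T]$ and $\Gamma T\gtrsim1$. For small $c_0$ we obtain

$$-R\le x_0\le-R/2\ \text{ on }[1,2T],\qquad \dot x_0\asymp1/T\ \text{ on }[T/4,2T]. \tag{3.1}$$

### 3.1 An exactly solvable instability

Set

$$\omega=\max\big\{4\gamma(T/4),\,(\Gamma/T^3)^{1/8}\big\},\qquad b=c_1\Big(\frac{\Gamma}{\omega^2T^3}\Big)^{1/3},$$

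$$\varepsilon=b/\omega^2,\qquad \rho=\varepsilon^2\omega/8,\qquad r_0=\varepsilon^2\omega^2.$$

Then $\varepsilon\le c_1\le1$, $\omega\to0$ and $\omega T\to\infty$. Moreover,

$$\rho T\asymp\Gamma^{2/3}\omega^{-13/3}/T\asymp T^\chi,\qquad r_0\gtrsim T^{-8/3}. \tag{3.2}$$

Let $I=[T/2-1/\omega,\,T+1/\omega]$. On $I$ we have $\gamma(t)+2\rho\le\omega/2$, and hence

$$\sigma(t):=\rho^2+\rho\gamma(t)\le r_0/16.$$

Write $y=(\zeta,\xi)\in\mathbb C\times\mathbb R$. Define a real symmetric matrix $A(t)$ by

$$\langle Ay,y\rangle=2\omega^2|\zeta|^2-2\xi\operatorname{Re}(\bar\beta\zeta)+\alpha\xi^2,$$

where

$$\beta=\varepsilon e^{i\omega t}\big(\omega^2+\sigma+i\omega(\gamma+2\rho)\big),\qquad \alpha=\varepsilon^2(\omega^2+\sigma)-\sigma.$$

**Lemma 3.1.** *On $I$ we have $A\succeq r_0/8$. The function*

$$y_*(t)=T^{-5}e^{\rho(t-T)}(\varepsilon e^{i\omega t},1)$$

*solves $\ddot y+\gamma\dot y+Ay=0$, and $P:=\frac12\langle\dot Ay_*,y_*\rangle\ge0$.*

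*Proof.* Along $y_*$,

$$\ddot\zeta+\gamma\dot\zeta+2\omega^2\zeta=\big(\omega^2+\sigma+i\omega(\gamma+2\rho)\big)\zeta=\beta\xi,$$

$$\ddot\xi+\gamma\dot\xi+\alpha\xi=\varepsilon^2(\omega^2+\sigma)\xi=\operatorname{Re}(\bar\beta\zeta).$$

These are the two components of the equation. Next,

$$2\omega^2\alpha-|\beta|^2=\varepsilon^2\big(\omega^4-\sigma^2-\omega^2(\gamma+2\rho)^2\big)-2\omega^2\sigma\ge\varepsilon^2\omega^4/2.$$

Since $0<2\omega^2+\alpha\le4\omega^2$, the smallest eigenvalue of $A$ is at least $r_0/8$.

Finally, the equation gives

$$P=\tfrac12\tfrac{d}{dt}\big(|\dot y_*|^2+\langle Ay_*,y_*\rangle\big)+\gamma|\dot y_*|^2.$$

The term $|\dot y_*|^2$ is increasing. So is $\langle Ay_*,y_*\rangle=\xi^2\big(\varepsilon^2(\omega^2-\sigma)-\sigma\big)$, because $\sigma$ decreases. ∎

### 3.2 Realization by a convex potential

The growing solution draws its energy from the clock. Let $x_1$ solve

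$$\ddot x+\gamma\dot x+\mu x=-P/\dot x \tag{3.3}$$

with the same data as $x_0$ at the left endpoint of $I$. The function $P$ and each of its derivatives are $O(|y_*|^2)$.

The lag $d=x_0-x_1$ satisfies $\ddot d+\gamma\dot d+\mu d=P/\dot x_1$. As long as $\dot x_1\ge\dot x_0/2$, the energy inequality gives

$$(\dot d^2+\mu d^2)^{1/2}\lesssim T^2|y_*(t)|^2\lesssim T^{-8}. \tag{3.4}$$

Hence $x_1$ exists on all of $I$, with $\dot x_1\asymp1/T$. Also,

$$\frac d{dt}\Big(e^\eta x_0^2\,\frac d{dt}\frac{d}{x_0}\Big)=\frac{e^\eta x_0P}{\dot x_1}\le0,$$

so $x_1\le x_0<0$.

**Lemma 3.2.** *There is $f_0\in C^\infty(\mathbb R^4)$, minimized at the origin, with $T^{-3}\preceq\nabla^2f_0\preceq L/2$ and $(M/2)$-Lipschitz Hessian, that has the following properties. The curve $X_0=(x_0,0)$ solves (2.1). The curve $X_1=(x_1,y_*)$ solves the same differential equation on $[T/2,T]$. Moreover,*

$$f_0(X_1(T))-f_0(X_0(T))\ge4T^{-13}. \tag{3.5}$$

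*Proof.* Let $A_0=\operatorname{diag}(2\omega^2,2\omega^2,r_0)$. Choose a smooth cutoff $\vartheta$ with values in $[0,1]$, supported inside $I$, equal to $1$ on $[T/2,T]$, and with $|\vartheta^{(m)}|\lesssim\omega^m$. Define

$$B(x_1(t))=\vartheta(t)\big(A(t)-A_0\big),$$

and extend $B$ by zero.

By (3.3), $|\ddot x_1|\lesssim\omega/T$ and $|\dddot x_1|\lesssim\omega^2/T$. Thus the $m$-th derivative of the inverse function of $x_1$ is $O(\omega^{m-1}T^m)$ for $1\le m\le3$. The $m$-th derivative of $A-A_0$ is $O(b\omega^m)$. Therefore

$$\|B^{(m)}\|\lesssim b(\omega T)^m,\qquad 0\le m\le3,$$

with constants independent of $m_0,C_1,c_1$.

Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $m_0\le1$, put

$$\phi(s)=\frac{m_0s}{1+s}\big(1-\psi(s/r_0)\big),\qquad \Psi(y)=\int_0^{|y|}s\phi(s)\,ds.$$

The function $\Psi$ vanishes for $|y|\le r_0$, and its second and third derivatives are $O(m_0)$. Since $\phi$ is nondecreasing, $\nabla^2\Psi\succeq\phi(|y|)$. With $r=C_1b/m_0\ge2r_0$, define

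$$f_0(x,y)=\tfrac12\mu x^2+\tfrac12\langle A_0y,y\rangle+\Psi(y)+\tfrac12\psi(|y|/r)\langle B(x)y,y\rangle.$$

*Smoothness.* We have $r\omega T\lesssim(\Gamma\omega)^{1/3}\to0$. The last term of $f_0$ therefore has second derivatives $O(b)$ and third derivatives $O(b/r)=O(m_0)$. A small $m_0$ gives the bounds $L/2$ and $M/2$.

*Convexity.* For $|y|\ge2r$ the Hessian is block diagonal and at least $\min(\mu,r_0)$. Now let $|y|\le2r$, and consider the $yy$ block.

- The matrix $A_0+\psi B$ is a convex combination of $A_0$ and a value of $A$, so it is at least $r_0/8$.
- We have $\nabla^2\Psi\succeq m_0|y|/2$ when $|y|\ge2r_0$.
- The terms containing derivatives of $\psi(|y|/r)$ are $O(b)$ and occur only when $|y|\ge r$. For large $C_1$ their norm is at most $m_0|y|/4$.

Together these give

$$\nabla^2_{yy}f_0\succeq(r_0+m_0|y|)/24.$$

Since $b^3\omega^2T^2=c_1^3\Gamma/T$, the other blocks satisfy

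$$|\partial_x^2f_0-\mu|\lesssim br^2\omega^2T^2\lesssim c_1^3\mu,\qquad |\partial_x\nabla_yf_0|^2\lesssim b^2r\,\omega^2T^2|y|\lesssim c_1^3\,\mu\, m_0|y|.$$

The constants here are independent of $c_1$. For small $c_1$ it follows that $\nabla^2f_0\succeq c\min(\mu,r_0)\succeq T^{-3}$.

*Trajectories.* We have $\nabla f_0(x,0)=(\mu x,0)$, so the origin is the minimizer and $X_0$ is a solution. Since $|y_*|<r_0$, on $[T/2,T]$ we have

$$\nabla f_0(X_1)=(\mu x_1+P/\dot x_1,\ Ay_*).$$

Thus $X_1$ is a solution there, by (3.3) and Lemma 3.1. Finally, $x_1^2\ge x_0^2$, so the left side of (3.5) is at least $r_0T^{-10}/16\gtrsim T^{-38/3}$. ∎

### 3.3 Hiding the onset of the instability

At time $T/2$ the two solutions are exponentially close. A tiny change of the potential can switch from one to the other, and there are exponentially many disjoint places to make it. Placing a perturbation between the evaluation points is a standard device in information-based complexity [11].

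*Proof of Theorem 2.1.* Let $n=\lfloor\exp(cT^\chi)\rfloor+1$. For $1\le j\le n$, put

$$Q_j(t)=X_0(t)+\Big(1-\psi\big(n(t-T/2)-3j\big)\Big)\big(X_1(t)-X_0(t)\big),\qquad t\le T.$$

This curve equals $X_0$ before the interval $J_j=T/2+[3j+1,3j+2]/n$, and it equals $X_1$ afterwards. Its residual

$$F=\ddot Q_j+\gamma\dot Q_j+\nabla f_0(Q_j)$$

is smooth and supported in $J_j\subset[T/2,T/2+5]$.

On this interval, $X_1-X_0$ and its first six derivatives are at most $T^Ce^{-\rho T/2}$, by (3.3) and (3.4). The derivatives of $f_0$ of orders two to six are at most $T^C$. Comparing with the equation for $X_0$, we find that $F$ and its first four derivatives are at most $(nT)^Ce^{-\rho T/2}$.

If $c$ is small, the first coordinate of $Q_j$ has speed $\asymp1/T$ on $J_j$. We can then regard $F=(F_x,F_y)$ and the transverse part $Y$ of $Q_j$ as functions of $x$, extending $F$ by zero. Set

$$f_j(x,y)=f_0(x,y)-\psi(|y|)\langle F_y(x),y\rangle-\int_0^x\big(F_x(s)-\langle F_y'(s),Y(s)\rangle\big)\,ds.$$

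Then $\nabla f_j(Q_j)=\nabla f_0(Q_j)-F$, so $Q_j$ is the solution of (2.1) for $f_j$.

By (3.2), for small $c$ the function $f_j-f_0$ and its first three derivatives are bounded everywhere by $e^{-\rho T/4}$. Since $x_1\le x_0$, its gradient is supported in the slab $x_0(J_j)\times\mathbb R^3$. These $n$ closed slabs are disjoint and avoid the origin. In particular, $f_j$ is convex and minimized at the origin, and $(f_j,q_0)\in\mathcal F$.

Run the method on $f_0$. Its evaluation points miss some slab $j$, so it returns the same $\hat q$ for $f_0$ and $f_j$. The exact positions at time $T$ are $X_0(T)$ and $X_1(T)$, respectively. By (3.5) and $|f_j-f_0|\le e^{-\rho T/4}$, the objective error is at least $T^{-13}$ for one of the two functions. That function has an $L$-Lipschitz gradient which is $o(1)$ at its exact position. Its position error is therefore also at least $T^{-13}$. ∎

## 4 The presymplectic leapfrog and its energy

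The notation of Section 3 is no longer needed. From now on $0<\delta<1$, $f(q^\star)=0$, and $h$ is small. We write $\Delta$ for the forward difference in $k$, and set

$$\tau_k=\tanh\frac{\eta(t_{k+1})-\eta(t_k)}2,\qquad \gamma_k=\frac{2\tau_k}h.$$

Then $\gamma_k\asymp\gamma(t_k)$ and $0\le\gamma_k-\gamma_{k+1}\lesssim h\gamma_k/t_k$.

For arbitrary forces $G_k$, consider the recursion

$$y_{k+1}=y_k+hz_k,\qquad u_k=(1+\tau_k)z_k+\tfrac h2G_k,\qquad u_{k+1}=(1-\tau_k)z_k-\tfrac h2G_{k+1}. \tag{4.1}$$

The leapfrog (2.3) is the case $(y,u,z,G)=(q-q^\star,v,w,g)$, where

$$v_k=e^{-\eta(t_k)}p_k,\qquad w_k=\Delta q_k/h,\qquad g_k=\nabla f(q_k).$$

With $\dot w_k:=\Delta w_k/h$ and $\bar\gamma_k=(\gamma_k+\gamma_{k-1})/2$, eliminating $v_k$ gives

$$g_k=-(1+\tau_k)\dot w_{k-1}-\bar\gamma_kw_{k-1}. \tag{4.2}$$

In (4.1) we have $\Delta u=-h\gamma_kz_k-\frac h2(G_k+G_{k+1})$ and $\frac12(u_k+u_{k+1})=z_k-\frac h4\Delta G$. These yield an energy identity and a virial identity:

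$$\Delta\big(|u|^2-\tfrac{h^2}4|G|^2\big)=-2h\gamma_k|z_k|^2+\tfrac{h^2}2\gamma_k\langle z_k,\Delta G\rangle-h\langle G_k+G_{k+1},z_k\rangle, \tag{4.3}$$

$$\tfrac12\Delta|y|^2+\frac{\Delta\langle y,u\rangle}{\gamma_k}=\frac h{\gamma_k}\Big(|z_k|^2-\tfrac12\langle y_k,G_k\rangle-\tfrac12\langle y_{k+1},G_{k+1}\rangle\Big). \tag{4.4}$$

We allow leapfrog trajectories to start from any state at any grid time. Call a state $(q,v)$ at time $t$ *$K$-bounded* if

$$|q-q^\star|^2+\frac t{\gamma(t)}\big(|v|^2+f(q)\big)\le K.$$

The next lemma is a discrete version of the usual Lyapunov argument [6]. It uses the corrected Verlet energy, whose defect is a trapezoidal error, as in [9].

**Lemma 4.1.** *For each $K$ there are $K',h_K>0$ with the following property. If $h\le h_K$, a trajectory that is $K$-bounded at some time is $K'$-bounded at all later times. Moreover,*

$$h\sum_{T\le t_k\le2T}|w_k|^2\le K'/T$$

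*for every later interval $[T,2T]$.*

*Proof.* Let $E_k=\frac12|v_k|^2-\frac{h^2}8|g_k|^2+f(q_k)$, and assume $h^2L\le1$. Since $|g|^2\le2Lf$,

$$E_k\asymp|v_k|^2+f(q_k),\qquad |w_k|^2\lesssim E_k,\qquad E_{k+1}\le|w_k|^2+2f(q_{k+1}).$$

The trapezoidal rule gives $|\Delta f-\frac h2\langle g_k+g_{k+1},w_k\rangle|\le Mh^3|w_k|^3/12$. Hence (4.3) implies

$$\Delta E_k\le-\tfrac12h\gamma_k|w_k|^2\qquad\text{whenever}\qquad Mh^2|w_k|\le3\gamma_k. \tag{4.5}$$

Put $x=q-q^\star$, $s_k=\sum_{0\le m<k}h/(4\gamma_m)$, and

$$Z_k=\tfrac12|x_k|^2+\langle x_k,v_k\rangle/\gamma_k+s_kE_k.$$

Beyond a fixed time $t_*$ we have $s_k\asymp t_k/\gamma_k$, and $s_k\gamma_k^2$ is large. Thus $Z_k\asymp|x_k|^2+t_kE_k/\gamma_k$. Whenever (4.5) applies, (4.4) gives

$$\Delta Z_k\le h\Big(\frac5{4\gamma_k}-\frac{s_k\gamma_k}2\Big)|w_k|^2+\Delta(\gamma_k^{-1})\langle x_{k+1},v_{k+1}\rangle\le Ch\,t_k^{-1-\delta/2}Z_{k+1}.$$

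These coefficients are summable, so $Z_k$ stays bounded while the condition in (4.5) holds. Conversely, a bound on $Z_k$ gives $|w_k|\lesssim_K(\gamma_k/t_k)^{1/2}\lesssim\gamma_k$, which implies that condition for small $h$. Induction proves the first claim after $t_*$, and Gronwall's inequality covers $[1,t_*]$. Summing (4.5) gives the second claim. ∎

Letting $h\to0$ shows that $f(q(t))\lesssim t^{\delta-2}$. The quadratic in (3.1), whose construction works for every $\delta<1$, shows that this rate is sharp on $\mathcal F$.

## 5 The Hessian along a slow trajectory

Assume from now on that $8/11<\delta<1$. A *block* is a range $i\le k\le j$ with $t_k\in[T,4T]$, where $T$ is large. We write $\Gamma=\gamma(T)\le1$. In this section the trajectory is assumed to satisfy

$$\max_{i\le k\le j}|w_k|\le V,\qquad |g_i|\le\Gamma V,\qquad \frac h\Gamma\sum_{i\le k<j}|\dot w_k|^2\le V^2,\qquad V=\frac KT. \tag{5.1}$$

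Constants in this section may depend on $K$ and on a fixed $\kappa\in(0,1)$. We *freeze* the sequence outside the block: $q_k=q_i$ for $k<i$, and $q_k=q_j$ for $k>j$.

### 5.1 Two consequences of convexity

Let $D(b,a)=f(b)-f(a)-\langle\nabla f(a),b-a\rangle$. For $A\succeq0$ and $\Lambda>0$, define

$$A^\Lambda=\Lambda A(A+\Lambda)^{-1}.$$

Then $0\preceq A^\Lambda\preceq\Lambda$ and $A^\Lambda\preceq A$. The map $A\mapsto A^\Lambda$ is $1$-Lipschitz by the resolvent identity. Also,

$$\langle A^\Lambda e,e\rangle=\min_\xi\big\{\langle A\xi,\xi\rangle+\Lambda|e-\xi|^2\big\}, \tag{5.2}$$

and the minimizer satisfies $|\xi|\le|e|$.

The next lemma is a quantitative relative of the harmonic-mean inequality for Hessians used in the study of convex envelopes [12].

**Lemma 5.1.** *Let $X(q)=(\nabla^2f(q))^\Lambda$. For any points $a,b,o$,*

$$2X(o)-X(a)-X(b)\preceq C\big(D(b,a)^{1/3}+|a+b-2o|\big),$$

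*where $C$ depends only on $M$.*

*Proof.* By Lipschitz continuity we may take $o=(a+b)/2$. Fix a unit vector $e$. Let $\xi_a,\xi_b$ be the minimizers in (5.2) at $a$ and $b$, and let $\xi$ be their average. For $r>0$, convexity gives

$$2f(o\pm r\xi)\le f(a\pm r\xi_a)+f(b\pm r\xi_b).$$

It also gives $f(a)+f(b)-2f(o)\le D(b,a)$. Adding the two signs and expanding to second order, we obtain

$$2\langle\nabla^2f(o)\xi,\xi\rangle\le\langle\nabla^2f(a)\xi_a,\xi_a\rangle+\langle\nabla^2f(b)\xi_b,\xi_b\rangle+\frac{2D(b,a)}{r^2}+\frac43Mr.$$

Now add $2\Lambda|e-\xi|^2\le\Lambda|e-\xi_a|^2+\Lambda|e-\xi_b|^2$, use (5.2), and optimize over $r$. ∎

Both error terms in Lemma 5.1 are small on average along the trajectory.

**Lemma 5.2.** *For every $n\ge1$, with $s=nh$,*

$$h\sum_{k\in\mathbb Z}D(q_{k+n},q_k)\lesssim s(1+\Gamma s)V^2,$$

$$h\sum_{k\in\mathbb Z}|q_{k+n}-2q_k+q_{k-n}|^2\lesssim s^2(1+\Gamma s)V^2/\Gamma.$$

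*Proof.* Let $b_k=(q_k-q_{k-1})/h$. Freeze $\bar\gamma_k$ outside the block, and put $e_k=g_k+\bar\gamma_kb_k$. By (4.2), $|e_k|\le2|\dot w_{k-1}|$ for $i<k\le j$. For $k\le i$ we have $e_k=g_i$.

Fix $1\le r\le n$ and let $b^r_k=b_{k+r}-b_k$. This sequence is supported in $i-r<k\le j$. Shifting indices gives

$$\begin{aligned}
\sum_k\langle g_{k+r}-g_k,b_{k+r}\rangle&=\sum_k\langle\bar\gamma_kb_k-e_k,\,b_k^r\rangle\\
&=-\tfrac12\sum_k\bar\gamma_k|b^r_k|^2+\tfrac12\sum_k(\bar\gamma_{k-r}-\bar\gamma_k)|b_k|^2-\sum_k\langle e_k,b_k^r\rangle.
\end{aligned}$$

The middle sum is $O(r\Gamma V^2)$. Young's inequality for the last sum, together with (5.1), yields

$$h\sum_k\langle g_{k+r}-g_k,b_{k+r}\rangle\le-c\Gamma\|b^r\|^2+C(1+\Gamma s)V^2,$$

where $\|b^r\|^2=h\sum_k|b_k^r|^2$.

By convexity, $0\le D(q_{k+n},q_k)\le h\sum_{r=1}^n\langle g_{k+r}-g_k,b_{k+r}\rangle$. Therefore

$$h\sum_kD(q_{k+n},q_k)+c\Gamma h\sum_{r=1}^n\|b^r\|^2\lesssim s(1+\Gamma s)V^2.$$

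This proves the first estimate. Averaging $\|b^n\|^2\le2\|b^r\|^2+2\|b^{n-r}\|^2$ over $r$ gives $\|b^n\|^2\lesssim(1+\Gamma s)V^2/\Gamma$. The second difference of $q$ is $h$ times a sum of $n$ translates of $b^n$, which proves the second estimate. ∎

### 5.2 Smoothing the Hessian in time

Let $A_k$ be matrices on the block with

$$0\preceq A_k\preceq L,\qquad \|A_k-\nabla^2f(q_k)\|\le MhV, \tag{5.3}$$

frozen outside it. For a scalar sequence, write $[a]=\big(\frac hT\sum_{k=i}^ja_k^2\big)^{1/2}$.

**Lemma 5.3.** *Let $\Lambda\ge\Gamma^2$, $\omega=\min(\Lambda,1)^{1/2}$ and $X_k=A_k^\Lambda$. If $nh\le3/(\kappa\omega)$, then*

$$\|X_k-X_{k-n}\|\lesssim\frac1{\omega T},\qquad \big[\,\|X_k-X_{k-n}\|\,\big]\lesssim\frac1{\omega^{1/3}T}.$$

*Proof.* The first bound follows from Lipschitz continuity, and it implies the second when $\Lambda\ge1$. Let $\Lambda<1$. Since $hV\lesssim1/T$, we may take $A_k=\nabla^2f(q_k)$.

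Lemma 5.1 gives scalars $\rho_{k,n}$ with $2X_k-X_{k-n}-X_{k+n}\preceq\rho_{k,n}$. By Lemma 5.2 and Jensen's inequality, every translate of this sequence satisfies

$$[\rho_{\cdot,n}]\lesssim\frac1T\Big(s^{1/3}+\Gamma^{1/3}s^{2/3}+\frac s{\sqrt{\Gamma T}}+\frac{s^{3/2}}{\sqrt T}\Big),\qquad s=nh.$$

This holds for all $n\ge1$. Rewrite the matrix inequality as

$$X_{l\pm n}-X_l\preceq\tfrac12(X_{l\pm2n}-X_l)+\tfrac12\rho_{l\pm n,n}.$$

We iterate it $J$ times, as in the proof of Marchaud's inequality [13], and bound the last difference by $\Lambda$. The two signs bound $X_k-X_{k-n}$ from above and from below. Summing the geometric series gives

$$\big[\,\|X_k-X_{k-n}\|\,\big]\lesssim\frac1T\Big(s^{1/3}+\Gamma^{1/3}s^{2/3}+\frac{Js}{\sqrt{\Gamma T}}+s\sqrt{\frac{2^Js}T}\Big)+2^{-J}\Lambda.$$

Choose $J$ with $2^Js\asymp\omega^{4/3}T$. This is possible because $\Gamma^{7/3}T$ grows as a positive power of $T$. Since $s\lesssim1/\omega$ and $\Gamma\le\omega$, all terms except the one containing $Js$ are $O(\omega^{-1/3}/T)$. For that term,

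$$\frac{Js}{\sqrt{\Gamma T}}\lesssim\frac{\log T}{\omega\sqrt{\Gamma T}}\le\frac{\omega^{-1/3}\log T}{(\Gamma^{7/3}T)^{1/2}}\lesssim\omega^{-1/3}.\qquad∎$$

We now average each part of the spectrum over its own time scale.

**Proposition 5.4.** *Assume (5.1) and (5.3). There are symmetric matrices $B_k$ and numbers $d_k$ such that, for $i\le k<j$,*

$$\max\big\{\|B_k-A_k\|,\ \|B_{k+1}-A_{k+1}\|,\ \|\Delta B_k\|\big\}\le d_k,\qquad \Delta B_k\preceq h\Big(\kappa\Gamma A_k+\frac{d_k^2}\Gamma\Big), \tag{5.4}$$

*and*

$$\max_k\frac{d_k}{\Gamma^2}+h\sum_k\frac{d_k^2}{\Gamma^3}\lesssim\epsilon_T:=\frac1{\Gamma^{11/3}T}\asymp T^{(8-11\delta)/3}. \tag{5.5}$$

*Proof.* For each $\Lambda\ge\Gamma^2$, take $\omega$ and $X_k=X_k(\Lambda)$ as in Lemma 5.3, and let $n=\lceil2/(\kappa h\omega)\rceil$. Let $\tilde X_k$ be the average of $X_{k-n},\dots,X_{k-1}$, and put

$$m_k(\Lambda)=\|\tilde X_k-X_k\|+\|X_k-X_{k-n}\|.$$

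The sequence $m_k$ obeys both bounds of Lemma 5.3. The spectral theorem gives the first formula below, and we define $B_k$ by the second:

$$A_k=X_k(\Gamma^2)+\int_{\Gamma^2}^\infty X_k(\Lambda)^2\frac{d\Lambda}{\Lambda^2},\qquad B_k=\tilde X_k(\Gamma^2)+\int_{\Gamma^2}^\infty\tilde X_k(\Lambda)^2\frac{d\Lambda}{\Lambda^2}.$$

Let $d\nu=\omega^2\Lambda^{-2}d\Lambda$ on $[\Gamma^2,\infty)$, and set

$$\tilde d_k^{\,2}=m_k(\Gamma^2)^2+\Big(\int m_k\,d\nu\Big)^2+\int m_k^2\,d\nu.$$

Since $\|X_k\|,\|\tilde X_k\|\lesssim\omega^2$, we have $\|B_k-A_k\|\lesssim\tilde d_k$.

Next, $\Delta\tilde X_k=(X_k-X_{k-n})/n$. At $\Lambda=\Gamma^2$ this is at most $\frac12\kappa h\Gamma A_k$, because $X_{k-n}\succeq0$ and $X_k\preceq A_k$.

To treat the integral, fix a unit vector $y$ and let $a=\langle A_ky,y\rangle$. We have $|X_ky|\lesssim\omega\sqrt a$ and $\|\Delta\tilde X_k\|\le h\omega m_k$. Hence

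$$\Delta|\tilde X_ky|^2\lesssim h\omega m_k(\omega\sqrt a+m_k)\le h\omega^2\big(m_k\sqrt a+m_k^2/\Gamma\big).$$

Integrating and using Young's inequality, we get $\Delta B_k\preceq h(\kappa\Gamma A_k+C\tilde d_k^{\,2}/\Gamma)$. Since $\|\Delta A_k\|\lesssim1/T$, the choice $d_k=C(\tilde d_k+\tilde d_{k+1}+1/T)$ satisfies (5.4).

Finally, $\int\omega^{-p}d\nu\lesssim\Gamma^{-p}$ for each fixed $p>0$. Lemma 5.3 and Minkowski's inequality therefore give $\tilde d_k\lesssim1/(\Gamma T)$ and $[\tilde d]\lesssim1/(\Gamma^{1/3}T)$. These imply (5.5). ∎

## 6 Preserving trajectories and rates for all time

### 6.1 A linear stability estimate

Consider (4.1) on a block, with $G_k=A_ky_k+r_k$ and $0\preceq A_k\preceq L$. For $Y_k=(y_k,u_k)$, write

$$a_k=\langle A_ky_k,y_k\rangle,\qquad \|Y_k\|_k^2=|y_k|^2+\frac{|u_k|^2+a_k}{\gamma_k^2}.$$

Given matrices $B_k$, define

$$U_k=|u_k|^2-\tfrac{h^2}4|G_k|^2+\langle B_ky_k,y_k\rangle,\qquad W_k=\tfrac12|y_k|^2+\frac{\langle y_k,u_k\rangle}{\gamma_k}+\frac{2U_k}{\gamma_k^2}.$$

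**Lemma 6.1.** *Suppose that $|r_k|\le\varrho(\Gamma/T)\|Y_k\|_k$ with $0\le\varrho\lesssim1$, and that (5.4) holds with $d_k\le\kappa\Gamma^2$. If $\kappa$ and $h$ are small and $T$ is large, then $W_k\asymp\|Y_k\|_k^2$ and*

$$\Delta W_k\le-\frac{ch}\Gamma\big(|z_k|^2+a_k\big)+Ch\Big(\frac{d_k^2}{\Gamma^3}+\frac1{\Gamma T^2}+\frac\varrho T\Big)W_k. \tag{6.1}$$

*Proof.* The equivalence of $W_k$ and $\|Y_k\|_k^2$ follows from $d_k\le\kappa\Gamma^2$ and the inequalities

$$|G_k|^2\le2La_k+2|r_k|^2,\qquad |\langle y,u\rangle|/\gamma_k\le\tfrac14|y|^2+|u|^2/\gamma_k^2.$$

We also have $|z_k|\lesssim\Gamma\|Y_k\|_k$ and $\|\Delta A_k\|\le3d_k$. Thus (4.1) gives $\|Y_{k+1}\|_{k+1}\lesssim\|Y_k\|_k$. Put

$$\mathcal D=|z_k|^2+a_k+a_{k+1},\qquad \bar y=|y_k|+|y_{k+1}|,\qquad \bar r=|r_k|+|r_{k+1}|.$$

Then $\bar y\lesssim W_k^{1/2}$ and $\bar r\lesssim\varrho\Gamma W_k^{1/2}/T$. At both indices, $u$ and $G$ are $O(\mathcal D^{1/2}+\bar r)$.

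Combine (4.3) and (5.4) with the identity

$$\Delta\langle By,y\rangle=h\langle B_ky_k+B_{k+1}y_{k+1},z_k\rangle+\langle\Delta B_k\,y_k,\ y_k+hz_k\rangle.$$

The result is

$$\Delta U_k\le-2h\gamma_k|z_k|^2+Ch\Big(h\Gamma(\mathcal D+\bar r^2)+(d_k\bar y+\bar r)|z_k|+\kappa\Gamma a_k+\frac{d_k^2\bar y^2}\Gamma\Big).$$

Now use (4.4), together with $\Delta(\gamma_k^{-1})\lesssim h/(\Gamma T)$ and $\Delta(\gamma_k^{-2})\lesssim h/(\Gamma^2T)$. This yields

$$\begin{aligned}
\Delta W_k\le-\frac{h\mathcal D}{2\gamma_k}+\frac{Ch}\Gamma\Big(&(\kappa+h)\mathcal D+\bar r^2+\bar y\bar r+\frac{(d_k\bar y+\bar r)|z_k|}\Gamma\\
&+\frac{d_k^2\bar y^2}{\Gamma^2}+\frac{\bar y\,\mathcal D^{1/2}}T+\frac{\mathcal D+d_k\bar y^2}{\Gamma T}\Big).
\end{aligned}$$

By Young's inequality and $\Gamma T\to\infty$, the bracket is at most a small multiple of $\mathcal D$ plus $C(d_k^2/\Gamma^2+T^{-2}+\varrho\Gamma/T)W_k$. This proves (6.1). ∎

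We fix this $\kappa$ from now on. The constants in Lemma 6.1 do not involve $K$.

### 6.2 Trajectories become slow and remain slow

To verify (5.1), we apply Lemma 6.1 to the velocity of the leapfrog. Take

$$y_k=w_k,\qquad z_k=\dot w_k,\qquad A_k=\int_0^1\nabla^2f(q_k+\theta hw_k)\,d\theta,$$

so that $\Delta g_k=hA_kw_k$. Define $u_k$ by the middle equation of (4.1). Differencing (4.2) shows that (4.1) holds with

$$r_k=h^{-2}\big((\tau_{k+1}-\tau_k)w_{k+1}+(\tau_k-\tau_{k-1})w_k\big).$$

Thus $|r_k|\lesssim(\Gamma/T)(|w_k|+h|\dot w_k|)$, and the hypothesis on $r_k$ holds with a constant $\varrho$.

Let $N_k=\|Y_k\|_k$ for this solution. By (4.1), (4.2) and $|\Delta g_k|\lesssim h\sqrt{a_k}$,

$$N_k\asymp|w_k|+\frac{|\dot w_k|+\sqrt{a_k}}\Gamma\asymp|w_k|+\frac{|g_k|+\sqrt{a_k}}\Gamma. \tag{6.2}$$

**Lemma 6.2.** *Fix $K$, and let $T$ be large and $h$ small in terms of $K$.*

*(a) Suppose that $N_i\le K/T$ at some $t_i\in[T,4T]$. Then, for all $t_j\in[t_i,4T]$,*

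$$N_j^2+\frac h\Gamma\sum_{i\le k<j}\big(|\dot w_k|^2+a_k\big)\lesssim\frac{K^2}{T^2}, \tag{6.3}$$

*and (5.1) holds with a constant multiple of $K$.*

*(b) If the trajectory is $K$-bounded throughout $[T,2T]$, then $N_i\lesssim_K1/T$ for some $t_i\in[T,2T]$.*

*Proof.* (a) We prove (5.1) with $V=C_2K/T$ by induction on $j$. For large $C_2$, the case $j=i$ follows from (6.2).

Suppose that it holds at $j$. Since $\epsilon_T\to0$, Proposition 5.4 gives $d_k\le\kappa\Gamma^2$ and $h\sum d_k^2/\Gamma^3\le1$ once $T$ is large in terms of $C_2K$. Summing (6.1) with the discrete Gronwall inequality gives (6.3), with a constant independent of $C_2$ and $K$. By (6.2), $|w_{j+1}|\lesssim N_j$ and $h|\dot w_j|^2/\Gamma\lesssim N_j^2$. Hence (5.1) holds at $j+1$, provided that $C_2$ was chosen large enough.

(b) Let $\ell=C_3\Gamma^{-1}\log T$, where $C_3$ is large and the constant $c'$ below is small. For $t_i\in[3T/2,2T]$, consider

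$$P_i=h\sum_{t_i-\ell\le t_k\le t_i}\Big(\frac1\ell+\Gamma e^{-c'\Gamma(t_i-t_k)}\Big)|w_k|^2.$$

By Lemma 4.1, the average of $P_i$ over these $i$ is $O(T^{-2})$. Fix $i$ with $P_i\lesssim T^{-2}$.

By Cauchy–Schwarz, the trajectory has length $O(\ell/T)$ in this window. On the window, (5.4) therefore holds with $B_k=A_i$ and $d_k=C\ell/T$. This is $o(\Gamma^2)$, because $\delta>2/3$. Then (6.1) and (6.2) give

$$W_{k+1}\le(1-c'h\Gamma)W_k+Ch\Gamma|w_k|^2,$$

where $c'$ does not depend on $C_3$. At the start of the window, $W\lesssim\Gamma^{-2}$. Consequently

$$W_i\lesssim\Gamma^{-2}T^{-c'C_3}+P_i\lesssim T^{-2}.\qquad∎$$

Define the function of the state

$$S(t,q,v)=|v|+\frac{|\nabla f(q)|+\langle\nabla^2f(q)v,v\rangle^{1/2}}{\gamma(t)}.$$

Call a state *$K$-slow* if it is $K$-bounded and $S\le K/t$. From (6.2), $v_k=(1+\tau_k)w_k+\frac h2g_k$, and $\|A_k-\nabla^2f(q_k)\|\le Mh|w_k|$, we get

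$$S_k\lesssim N_k+N_k^{3/2}/\Gamma,\qquad N_k\lesssim S_k+S_k^{3/2}/\Gamma.$$

Since $T^{-1/2}\lesssim\Gamma$, the conditions $S_k=O(1/T)$ and $N_k=O(1/T)$ are equivalent.

**Proposition 6.3.** *For each $K$ there are $T_K,h_K,C_K>0$ with the following property. Let $h\le h_K$, and let a trajectory be $K$-slow at a time $t_i\ge T_K$. Then it is $C_K$-slow at all later times. Moreover, every solution of the linearized leapfrog, that is, of (4.1) with $G_k=\nabla^2f(q_k)y_k$, satisfies*

$$\|Y_k\|_k\le C_K\|Y_i\|_i\qquad(k\ge i).$$

*Proof.* The trajectory remains bounded by Lemma 4.1. Lemma 6.2(a) gives slowness on $[t_i,4t_i]$. For $t_k>4t_i$, apply part (b) and then part (a) with $T=t_k/4$. A further application of part (a) shows that (5.1) holds on every later block, with a uniform constant.

Divide $[t_i,\infty)$ into consecutive blocks whose endpoints have ratio between $2$ and $4$. On each one, apply Proposition 5.4 and Lemma 6.1 with $A_k=\nabla^2f(q_k)$ and $\varrho=0$.

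Let $W_k^\circ$ be $W_k$ with $B_k$ replaced by $A_k$. It does not depend on the block, and (5.5) gives $W_k=(1+O(\epsilon_T))W_k^\circ$. On the block starting at $T$, the quantity $W^\circ$ therefore grows by a factor of at most

$$\exp\big(C(\epsilon_T+T^{-\delta})\big).$$

The product of these factors converges because $\delta>8/11$. ∎

### 6.3 The global error

*Proof of Theorem 2.2.* By Lemmas 4.1 and 6.2, there are constants $K_1,T_1$ such that the trajectory from $(q_0,0)$ is $K_1$-slow after $T_1$, uniformly in small $h$. It also satisfies (6.3) on all later blocks.

Let $h\to0$. On compact time intervals, $q_k$, $v_k$ and $w_k$ converge to $q$, $\dot q$ and $\dot q$, and (4.2) gives $\dot w_k\to\ddot q$. Thus the exact solution is $K_1$-slow after $T_1$, and

$$\int_T^{2T}\big(|\ddot q|^2+\langle\nabla^2f(q)\dot q,\dot q\rangle\big)\,dt\lesssim\frac{\Gamma}{T^2}\qquad(T\ge T_1).$$

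Set

$$\varphi=|\ddot q|+|\nabla^2f(q)\dot q|+(t^{-1}+\gamma^3)|\dot q|.$$

Then $\varphi\lesssim\gamma/t$. By Cauchy–Schwarz, $\int_T^{2T}\varphi/\gamma\,dt\lesssim(\Gamma T)^{-1/2}+\Gamma^2$. Summing over dyadic $T$ gives

$$\int_1^\infty\frac\varphi\gamma\,dt\lesssim1. \tag{6.4}$$

Let $\xi_k$ be the error in $(q,v)$ after one leapfrog step from the exact state at $t_k$. Appendix A shows that

$$|\xi_k|\lesssim h^2\int_{t_k}^{t_{k+1}}\varphi\,dt\lesssim h^3\gamma(t_k)/t_k. \tag{6.5}$$

For $t\ge T_1$, every state within distance $\gamma(t)/t$ of the exact state is $K_2$-slow, for a constant $K_2$. This follows from the Lipschitz bounds on $\nabla f$ and $\nabla^2f$, and from $t\gamma(t)\gtrsim1$.

Let $t_i$ be the first grid time after $\max(T_1,T_{K_2})$. Up to $t_i$ the error is $O(h^2)$, by (6.5) and Gronwall's inequality. For small $h$, the segment between the numerical and exact states at $t_i$ thus consists of $K_2$-slow states. The same is true of the segment representing each later local error $\xi_m$.

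We transport these errors to time $t_k$ with the leapfrog map, using the classical telescoping argument [14]. Proposition 6.3 bounds the derivative of that map along each segment. Since $\|\xi\|_m\lesssim|\xi|/\gamma_m$, the estimates (6.4) and (6.5) give

$$|q_k-q(t_k)|\lesssim h^2+\sum_{m\ge i}\frac{|\xi_m|}{\gamma_m}\lesssim h^2.$$

Both trajectories are slow, so $|\nabla f|\lesssim\gamma(t_k)/t_k\asymp t_k^{\delta-2}$ at $q_k$ and at $q(t_k)$. By convexity, the difference of the objective values is at most the larger of these gradient norms times $|q_k-q(t_k)|$. ∎

The two theorems have the following consequences.

- The worst-case cost of computing $q(T)$ to accuracy $T^{-13}$ is $O(T^{15/2})$ for $8/11<\delta<1$. It exceeds $\exp(cT^\chi)$ for $\delta<8/11$.
- Attaining the rate is weaker than following the flow. By Lemma 4.1, the leapfrog attains the rate $t^{\delta-2}$ for every $0<\delta<1$. Below $8/11$, however, (2.2) rules out any comparison of the form $f(q_k)=f(q(t_k))+O(h^r)$, with $r>0$, that is uniform in time and over $\mathcal F$.
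- Within the family (1.1), such uniform comparisons can deliver every rate $t^{-a}$ with $1<a<14/11$, and none with $a>14/11$.

## 7 Discussion

The linear growth of $\eta$ required in [3] is not necessary for uniform accuracy on convex potentials with bounded and Lipschitz Hessian. Growth like $t^\delta$ with $8/11<\delta<1$ suffices, and no deterministic gradient-based method of polynomial cost can lower this threshold. In particular, the worst-case rate of Nesterov's equation cannot be transferred to an algorithm through a global error bound of positive order that is uniform in time and over this class.

Several questions remain open. We do not know what happens at $\delta=8/11$, or whether $\chi$ is the best exponent below it. We made no attempt to optimize the power $T^{-13}$. The hard potential in Theorem 2.1 depends on $T$ and on the method, so the theorem does not describe a fixed potential as $h\to0$. Theorem 2.2 is proved only for the leapfrog. Finally, both proofs use the Lipschitz bound on the Hessian quantitatively, and uniform bounds on higher derivatives may lead to a smaller threshold.

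## Appendix A. The local error

We prove the first inequality in (6.5). All integrals are over $[t_k,t_{k+1}]$. Write $g(t)=\nabla f(q(t))$ and $\tilde w=(q(t_{k+1})-q(t_k))/h$. The number $\gamma_k$ differs from the mean of $\gamma$ on this interval by $O(h^2\gamma^3)$. Differentiating (2.1) gives $|\dddot q|\lesssim\varphi$.

The defect in the position update is

$$(1+\tau_k)\tilde w-\dot q+\tfrac h2g=\big(\tilde w-\dot q-\tfrac h2\ddot q\big)+\tfrac h2\gamma\,(\tilde w-\dot q)+\tfrac h2(\gamma_k-\gamma)\tilde w,$$

where $\dot q,\ddot q,g,\gamma$ are evaluated at $t_k$. The three terms are bounded by constant multiples of

$$h\int|\dddot q|,\qquad h\int|\ddot q|,\qquad h\int(t^{-1}+\gamma^3)|\dot q|,$$

respectively. The position error is at most $h$ times this defect, so it is $O(h^2\int\varphi)$.

The leapfrog velocity satisfies $\Delta v=-\gamma_k\Delta q-\frac h2(g_k+g_{k+1})$. The defect of the exact solution in this equation is

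$$\int(\gamma_k-\gamma)\dot q+\Big(\tfrac h2\big(g(t_k)+g(t_{k+1})\big)-\int g\Big).$$

Subtracting the mean of $\gamma$ bounds the first term by $Ch^2\int(|\ddot q|+\gamma^3|\dot q|)$.

The second term is a trapezoidal error. The function $\dot g=\nabla^2f(q)\dot q$ is locally Lipschitz. Since $|\dot q|\lesssim1/t$, we have

$$|\ddot g|\le L|\ddot q|+M|\dot q|^2\lesssim\varphi$$

almost everywhere. This term is therefore also $O(h^2\int\varphi)$.

The velocity error is at most this defect plus $\gamma_k+hL$ times the position error. This proves (6.5). ∎
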